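# Optimal DC decompositions for cutting-plane approximation: inertia and pointwise rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best cutting-plane exponent over all Difference of Convex (DC) decompositions $f=g-h$, for an open and dense set of $C^2$ objectives. Pirani proved that $O(\epsilon^{-d^\star/2})$ cuts of $g$ suffice, where $d^\star$ is the least rank of a constant positive semidefinite majorant of the Hessians of $f$. We show that the optimal order is $\Theta(\epsilon^{-p/2})$, where $p$ is the largest number of positive eigenvalues of a single Hessian. One piecewise quadratic first component attains this order for every tolerance, selection rule and choice of subgradients. For a Gaussian on a ball in $\mathbb R^n$, the exponent is $1/2$, whereas every smooth decomposition has exponent $n/2$. We also find the exact exponent of each $C^2$ convex function on a polytope: it is half the largest pointwise Hessian rank. Lower bounds for an adaptive global DC method follow. An example shows that the genericity condition cannot be removed.

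## 1 Introduction

Cutting-plane methods for global DC optimization minimize $f=g-h$ by replacing the convex function $g$ with a maximum of supporting affine functions. A cut is added when the model error at the current point exceeds a tolerance $\epsilon$. In the adaptive method of Pirani and Ulus [2], every such cut costs one global subproblem. Since $f$ has many decompositions, it is natural to ask how few cuts the best one requires.

Let $X\subset\mathbb R^n$ be the compact feasible set and $\widehat X=\operatorname{conv}X$. Pirani [1, Theorem 7.2] bounded the number of accepted cuts of a smooth $g$ by $O(\epsilon^{-d_X(g)/2})$, where $d_X(g)$ is the dimension spanned jointly by the ranges of its Hessians on $\widehat X$. By [1, Theorem 3.1], the least value of $d_X(g)$ among $C^2$ decompositions is
$$
d^\star=\min\{\operatorname{rank}B:\ B\succeq0,\ B\succeq\nabla^2f(z)\text{ for all }z\in\widehat X\},
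$$
and a quadratic $g$ attains it. This is the best exponent that the bound can certify. It leaves open the number of cuts actually needed.

Our main result identifies that number. Write $n_+$ and $n_0$ for the numbers of positive and zero eigenvalues, and put
$$
p=\max_{z\in X}n_+(\nabla^2f(z)),\qquad \bar p=\max_{z\in X}\,(n_++n_0)(\nabla^2f(z)).
$$
Let $m_\epsilon(g;X)$ be the least number of cuts giving uniform error $\epsilon$. Theorem 5.1 shows that, for $0<\epsilon\le1$,
$$
c\,\epsilon^{-p/2}\ \le\ \min_{f=g-h}m_\epsilon(g;X)\ \le\ C\,\epsilon^{-\bar p/2},\tag{1}
$$
where the minimum runs over all DC decompositions, smooth or not. The upper bound comes from a single decomposition and holds for every sequence of accepted cuts. For an open and dense set of objectives, $p=\bar p$.

The inequality $p\le d^\star$ is in [1, Proposition 5.1], and [1, Example 5.4] shows that it can be strict when the positive eigenspace rotates. By (1), for generic objectives such rotation affects only the constant. The gain can be as large as from $n/2$ to $1/2$, and nonsmoothness can be necessary for it (Example 7.3).

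We also sharpen the bound for a prescribed smooth component. On a polytope, which includes the boxes of [2], Theorem 6.4 replaces $d_X(g)$ by $\max_z\operatorname{rank}\nabla^2g(z)$ and gives a matching lower bound. Sharpness was proved in [1] for quadratics only. Section 7 gives lower bounds along the path of the adaptive method, which the uniform bounds of [1] do not provide [1, Remark 8.4].

When $p<\bar p$, we only locate the optimal exponent between $p/2$ and $d_{\rm loc}/2$, where $d_{\rm loc}\le\min\{\bar p,d^\star\}$ is a local version of $d^\star$. Section 8 shows that inertia does not determine the exponent in that case. Our constants can be very large, and some exponential dependence on $n$ is unavoidable. As in [1], the work inside a subproblem is not counted.

The general rate $\epsilon^{-n/2}$ goes back to Dudley and to Bronshtein and Ivanov [3, 4]. Asymptotic formulas for smooth bodies [5] have leading coefficient zero when the Gauss curvature vanishes identically. Shape-sensitive estimates appear in [6, 7]. For quadratic objectives, the role of inertia is classical [8]. Our constructions refine Hartman's principle that locally DC functions are DC [9], and piecewise quadratic convexifiers were used in [10]. We borrow zigzag functions from convex integration (see [11]), successive general-position choices from Thurston's jiggling lemma [12], and the use of distance functions to absorb kinks (compare [13]). Section 6 adapts the packing method of Macbeath regions (see [7]) and the classical fact that graphs with degenerate Hessian contain flat pieces [14]. The new points are the gluing of local decompositions without increase of rank and the resulting exact exponents.

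## 2 Cut counts and a lower bound

Throughout, $X$ is nonempty, compact and equal to the closure of its interior, and $f$ is $C^2$ near $\widehat X$. Let $\mathcal D(f;X)$ be the set of pairs $(g,h)$ of continuous convex functions on $\widehat X$ with $f=g-h$. A pair is *smooth* if both components are $C^2$ near $\widehat X$. We write $\mathbb B$ for the closed unit ball, $\|u\|_B^2=u^\top Bu$, and $H_+$ for the positive part of a symmetric matrix $H$.

For $Y\subset\widehat X$, let $m_\epsilon(g;Y)$ be the least number of affine minorants of $g$ on $\widehat X$ whose maximum is at least $g-\epsilon$ on $Y$. Our lower bounds concern this number, so they cover every kind of cut.

In the upper bounds, $g$ is either smooth or convex on all of $\mathbb R^n$. A *cut* at $x$ is $g(x)+\langle s,\cdot-x\rangle$, with $s=\nabla g(x)$ in the first case and any $s\in\partial g(x)$ in the second. A sequence of cuts $\ell_0,\ell_1,\dots$ at points $x_0,x_1,\ldots\in X$ is *accepted* if
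$$
g(x_j)-\ell_i(x_j)>\epsilon\qquad(i<j).\tag{2}
$$
Every refinement rule considered in [1] produces such a sequence [1, Lemma 7.1]. Let $A_\epsilon(g;X)$ be the supremum of the lengths of accepted sequences. A sequence that cannot be extended approximates $g$ within $\epsilon$, so
$$
m_\epsilon(g;X)\le A_\epsilon(g;X).
$$

The first lemma is the volume estimate used in [1].

**Lemma 2.1.** *Let $B\succeq0$ have rank at most $k$. A set of diameter at most $D$ whose distinct points satisfy $\frac12\|x-y\|_B^2>\epsilon$ has at most $(1+D\sqrt{2\|B\|/\epsilon})^k$ elements.*

*Proof.* The images under $B^{1/2}$ are more than $\sqrt{2\epsilon}$ apart and lie in a ball of radius $D\|B\|^{1/2}$ in $\operatorname{range}B$. Compare volumes. ∎

Suppose that $g-\varphi$ is convex and that $\ell$ is an affine minorant of $g$, both on $\widehat X$. If $g-\ell\le\epsilon$ at $a,b\in\widehat X$, then
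$$
\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big)\le g(a)+g(b)-2g\big(\tfrac{a+b}2\big)\le2\epsilon.\tag{3}
$$

**Lemma 2.2.** *Let $\varphi$ be $C^2$ near $\widehat X$, and let $\Gamma\subset\widehat X$ be a $C^1$ submanifold of dimension $k$. Suppose that $\nabla^2\varphi(z)$ is positive definite on the tangent space $T_z\Gamma$ for some $z\in\Gamma$. Then there is $c>0$ such that $m_\epsilon(g;\Gamma)\ge c\epsilon^{-k/2}$ for all $\epsilon>0$ and all convex $g$ with $g-\varphi$ convex on $\widehat X$.*

*Proof.* The case $k=0$ is trivial. Otherwise, a small piece of $\Gamma$ around $z$ is a graph over a ball in $T_z\Gamma$, and its chords are nearly parallel to $T_z\Gamma$. Hence, for some $\kappa>0$, the left side of (3) is at least $\kappa\|a-b\|^2$ for all $a,b$ in this piece. Each minorant is therefore $\epsilon$-accurate on a subset of the piece of diameter at most $\sqrt{2\epsilon/\kappa}$. The projections of these subsets must cover a fixed $k$-dimensional ball. ∎

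## 3 Local majorants and maxima of quadratics

Let $d_{\rm loc}$ be the least $k$ such that every $z\in X$ has a neighborhood in $\widehat X$ on which $\nabla^2f$ is majorized by a constant positive semidefinite matrix of rank at most $k$.

**Proposition 3.1.** *One has $p\le d_{\rm loc}\le\min\{\bar p,d^\star\}$.*

*Proof.* The kernel of a majorant meets the positive eigenspace of $\nabla^2f(z)$ only at zero, so $p\le d_{\rm loc}$. Global majorants are local ones, so $d_{\rm loc}\le d^\star$. For small $\mu>0$, the matrix $(\nabla^2f(z)+\mu I)_+$ has rank at most $\bar p$ and majorizes $\nabla^2f$ near $z$. ∎

By compactness, there are $\rho,M>0$ with $M\ge\max_{\widehat X}\|\nabla^2f\|$ and matrices $B_z$, $z\in X$, such that
$$
0\preceq B_z\preceq MI,\qquad \operatorname{rank}B_z\le d_{\rm loc},\qquad B_z\succeq\nabla^2f\ \text{ on }\widehat X\cap(z+\rho\mathbb B).
$$

**Theorem 3.2 (Gluing of local majorants).** *There is $(g,h)\in\mathcal D(f;X)$ such that $g$ is a finite maximum of convex quadratics and the following holds. Every accepted sequence whose cuts are tangent planes of active quadratics has length at most*
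$$
\Big(1+\frac{18\operatorname{diam}X}{\rho}\Big)^n\Big(1+\rho\sqrt{M/\epsilon}\Big)^{d_{\rm loc}}.
$$

*Proof.* Put $\delta=\rho/9$. Let $z_1,\dots,z_N$ be a maximal $\delta$-separated subset of $X$, and set $B_i=B_{z_i}$. Then $N\le(1+2\operatorname{diam}X/\delta)^n$. Append a maximal $\delta$-separated subset of $\{x\in\widehat X:\operatorname{dist}(x,X)\ge3\delta\}$, and set $B_i=MI$ for these further points. With $K=2M/3$, define
$$
q_i(x)=\tfrac12\|x-z_i\|_{B_i}^2+K\big(\|x\|^2-\|x-z_i\|^2\big),\qquad g=\max_iq_i.
$$
The second term of $q_i$ is affine, so $\nabla^2q_i=B_i$ and $g$ is convex. Also,
$$
-K\|x-z_i\|^2\le q_i(x)-K\|x\|^2\le-\tfrac K4\|x-z_i\|^2.
$$
Thus an index $i$ that is active at $x$ satisfies $\|x-z_i\|\le2\min_j\|x-z_j\|$.

For $x\in\widehat X$, this gives $\|x-z_i\|\le8\delta<\rho$. Hence $q_i-f$ is convex on a neighborhood of $x$ in $\widehat X$. Near $x$, the function $g-f$ is the maximum of the functions $q_i-f$ with $i$ active at $x$. So $g-f$ is locally convex, and therefore convex, on $\widehat X$.

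For $x\in X$, an active index satisfies $\|x-z_i\|\le2\delta$, which forces $i\le N$. By (2), two points whose cuts come from the same $q_i$ satisfy $\frac12\|x-y\|_{B_i}^2>\epsilon$. Apply Lemma 2.1 with $D=4\delta$ and sum over $i\le N$. ∎

**Remark 3.3.** The restriction on the cuts matters for maxima of quadratics. Both pieces of $\max\{x_1^2+x_3,\,x_2^2-x_3\}$ have rank one. On their curved interface, however, cuts with the averaged gradient are those of $\frac12(x_1^2+x_2^2)$, and order $\epsilon^{-1}$ of them can be accepted. The next section avoids this by making all interfaces flat.

## 4 Piecewise quadratic components on polyhedral cells

The *cells* of a finite hyperplane arrangement are the components of its complement. Its *faces* are the relatively open polyhedra on which the position relative to each hyperplane is fixed. The faces partition $\mathbb R^n$, and each lies in the closure of a cell. A *piecewise affine* function is a continuous function that is affine on the cells of some finite arrangement.

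**Lemma 4.1.** *Let $Z\subset U\subset\mathbb R^n$, with $Z$ compact and $U$ open. Let $v\in\mathbb R^n$ and $\eta>0$. There is a piecewise affine $\theta\ge0$ that is positive on $Z$, vanishes outside $U$, and has the following property. On any open set where $\theta$ is affine and not identically zero, its gradient is within $\eta$ of $v$ or of $-v$.*

*Proof.* For a small $t>0$ and each $c\in Z$, the function
$$
T_c(x)=\eta t-|\langle v,x-c\rangle|-\eta\|x-c\|_\infty
$$
is positive at $c$ and negative outside $U$. Finitely many of the sets $\{T_c>0\}$ cover $Z$. Let $\theta$ be the maximum of zero and the corresponding functions $T_c$. Each affine piece of $T_c$ has gradient $\pm v\pm\eta e_i$, where $e_i$ is a coordinate vector. ∎

Let $\mathcal Q$ be a finite family of closed cubes from a regular grid, and let $1\le k\le n$. Put $\mathcal I=\mathcal Q\times\{1,\dots,k\}$. Let $\mathcal I(Q)$ consist of the indices whose cube meets $Q$.

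**Lemma 4.2.** *There is $\gamma>0$, depending only on $n$, with the following property. For any $k$-dimensional subspaces $V_Q$, $Q\in\mathcal Q$, there are unit vectors $\xi_\alpha$, $\alpha\in\mathcal I$, such that*
$$
\sum_{\alpha\in S}\langle\xi_\alpha,u\rangle^2\ge\gamma\|u\|^2\qquad(Q\in\mathcal Q,\ S\subset\mathcal I(Q),\ |S|=k,\ u\in V_Q).
$$

*Proof.* Order $\mathcal I$ and choose the vectors successively. At step $\alpha$, consider all pairs $(Q,S')$ such that $\alpha\in\mathcal I(Q)$ and $S'\subset\mathcal I(Q)$ consists of fewer than $k$ earlier indices. For each pair, take a unit vector $w\in V_Q$ orthogonal to all $\xi_\beta$, $\beta\in S'$.

There are at most $3^n2^{n3^n}$ pairs, and the spherical measure of $\{\xi:|\langle\xi,w\rangle|<c\}$ tends to zero with $c$. So for some $c=c(n)\in(0,1]$ we can choose $\xi_\alpha$ with $|\langle\xi_\alpha,w\rangle|\ge c$ for all these $w$.

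Now fix $Q$ and $S$, and project the vectors $\xi_\alpha$, $\alpha\in S$, onto $V_Q$. Each projection has distance at least $c$ from the span of the earlier ones. The resulting $k\times k$ matrix has determinant of modulus at least $c^k$ and norm at most $\sqrt k$. Its least singular value is therefore at least $c^kk^{-(k-1)/2}$, and $\gamma=(c^2/n)^n$ works. ∎

**Lemma 4.3.** *Let $G$ be $K$-Lipschitz on $\mathbb R^n$ and a polynomial of degree at most two on each cell of an arrangement $H_1,\dots,H_s$. Let $C$ be a convex set with nonempty interior, and let $\varphi$ be $C^2$ near $C$. If $\nabla^2G\succeq\nabla^2\varphi$ on $C\setminus\bigcup_jH_j$, then $G+K\sum_j\operatorname{dist}(\cdot,H_j)-\varphi$ is convex on $C$.*

*Proof.* Take a segment in $C$, with direction $u$, whose endpoints lie in cells and which meets no intersection of two hyperplanes. Between crossings, the function has nonnegative second derivative along the segment.

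At a crossing of $H_j$, with unit normal $\nu$, the two pieces of $G$ agree on a relatively open part of $H_j$. Their gradients therefore differ by a multiple of $\nu$ of norm at most $2K$. The derivative of $G$ along the segment jumps by at least $-2K|\langle\nu,u\rangle|$, and that of $K\operatorname{dist}(\cdot,H_j)$ jumps by $2K|\langle\nu,u\rangle|$. So the function is convex on the segment. Such segments are dense, and continuity finishes the proof. ∎

**Theorem 4.4 (Piecewise quadratic decomposition).** *There are a convex function $g:\mathbb R^n\to\mathbb R$ and a finite hyperplane arrangement such that:*

1. *$g-f$ is convex on $\widehat X$;*
2. *$g$ is a polynomial of degree at most two on each cell;*
3. *the Hessian of $g$ has rank at most $\bar p$ on each cell whose closure meets $X$.*

*Proof.* Put $k=\bar p$. By compactness, there is $\mu>0$ such that the continuous matrix field
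$$
R(z)=\big((\nabla^2f(z)+\mu I)_+\big)^{1/2}
$$
has rank at most $k$ on $X$. It satisfies $R(z)^2\succeq\nabla^2f(z)+\mu I$.

Take $\gamma$ from Lemma 4.2, and choose $\eta>0$ with $8k\eta^2/\gamma\le\mu/2$. Then choose a grid so fine that
$$
\|R(z)-R(z')\|\le\eta,\qquad\|\nabla^2f(z)-\nabla^2f(z')\|\le\mu/2\tag{4}
$$
whenever $z,z'\in\widehat X$ lie in equal or intersecting cubes. This order of choices is possible because $\gamma$ does not depend on the grid.

Let $\mathcal Q$ be the family of cubes meeting $X$. For $Q\in\mathcal Q$, pick $z_Q\in Q\cap X$ and a $k$-dimensional subspace $V_Q\supset\operatorname{range}R(z_Q)$. Take the vectors $\xi_\alpha$ from Lemma 4.2. For $\alpha=(Q,j)$, let $\theta_\alpha$ be given by Lemma 4.1 with $Z=Q$ and $v=R(z_Q)\xi_\alpha$. Here $U$ is a neighborhood of $Q$ that meets only cubes intersecting $Q$. Define
$$
G_1=\frac1\gamma\max_{S\subset\mathcal I,\ |S|=k}\ \sum_{\alpha\in S}\theta_\alpha^2.
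$$
If $k=0$, there are no indices and $G_1=0$.

A second term is needed only when $X$ is not convex. Let $Z_0$ be the union of the cubes that meet $\widehat X$ but not $X$. Choose a bounded open $U_0\supset Z_0$ whose closure misses $X$. For $i=1,\dots,n$, let $\psi_i$ be given by Lemma 4.1 for $Z_0$, $U_0$, $v=e_i$ and tolerance $1/(2\sqrt n)$. Put
$$
G_2=2L\sum_{i=1}^n\psi_i^2,\qquad L=\max_{\widehat X}\|\nabla^2f\|.
$$

Choose an arrangement $H_1,\dots,H_s$ containing the facet hyperplanes of all cubes that meet $\widehat X$. Enlarge it so that, on each cell, all $\theta_\alpha$ and $\psi_i$ are affine and the order of the $\theta_\alpha$ is fixed. On a cell, let $S$ index the $k$ largest $\theta_\alpha$, and let $w_\alpha=\nabla\theta_\alpha$. Then
$$
\nabla^2G_1=\frac2\gamma\sum_{\alpha\in S}w_\alpha w_\alpha^\top,\qquad\nabla^2G_2=4L\sum_i\nabla\psi_i\nabla\psi_i^\top.
$$
Both matrices are positive semidefinite, and the first has rank at most $k$. If the closure of the cell meets $X$, each $\psi_i$ vanishes on an open part of the cell, hence on all of it. So $G=G_1+G_2$ has properties 2 and 3.

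We claim that $\nabla^2G\succeq\nabla^2f$ on $\widehat X\setminus\bigcup_jH_j$. A cell meeting $\widehat X$ lies either in a cube of $\mathcal Q$ or in $Z_0$.

Suppose that it lies in $Q\in\mathcal Q$. The $k$ functions $\theta_{(Q,j)}$ are positive there, so the $k$ largest functions are positive too. Hence $S\subset\mathcal I(Q)$. By Lemma 4.1 and (4), each $w_\alpha$ with $\alpha\in S$ is within $2\eta$ of $\pm R(z_Q)\xi_\alpha$. The inequality $(a+b)^2\ge a^2/2-b^2$ and Lemma 4.2 give
$$
u^\top\nabla^2G_1\,u\ \ge\ \frac1\gamma\sum_{\alpha\in S}\langle\xi_\alpha,R(z_Q)u\rangle^2-\frac{8k\eta^2}\gamma\|u\|^2\ \ge\ \|R(z_Q)u\|^2-\frac\mu2\|u\|^2.
$$
Thus $\nabla^2G_1\succeq\nabla^2f(z_Q)+\frac\mu2I\succeq\nabla^2f(z)$ for all $z\in Q\cap\widehat X$.

Suppose instead that the cell lies in $Z_0$. The matrix with rows $\nabla\psi_i^\top$ is then within $1/2$, in operator norm, of a diagonal matrix of signs. Hence $\nabla^2G_2\succeq LI$. This proves the claim.

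The function $G$ is continuous, piecewise quadratic and compactly supported, so it is $K$-Lipschitz for some $K$. Set
$$
g=G+K\sum_j\operatorname{dist}(\cdot,H_j).
$$
The added term is affine on each cell, so properties 2 and 3 persist. Lemma 4.3 with $(C,\varphi)=(\mathbb R^n,0)$ shows that $g$ is convex. With $(C,\varphi)=(\widehat X,f)$, it gives property 1. ∎

## 5 The optimal exponent

Let $\lambda_1\ge\dots\ge\lambda_n$ denote the eigenvalues of a symmetric matrix, and put $\Lambda_j(f)=\max_{z\in X}\lambda_j(\nabla^2f(z))$. We call $f$ *nondegenerate* if none of these $n$ numbers is zero. A nondegenerate objective may have singular Hessians and varying inertia.

**Theorem 5.1 (Optimal cutting-plane exponent).**

1. *There is $c>0$ such that $m_\epsilon(g;X)\ge c\epsilon^{-p/2}$ for all $(g,h)\in\mathcal D(f;X)$ and all $\epsilon>0$.*
2. *For the function $g$ of Theorem 4.4, there is $C$ such that $A_\epsilon(g;X)\le C\epsilon^{-\bar p/2}$ for all $0<\epsilon\le1$.*
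3. *One has $p=\bar p$ if and only if $f$ is nondegenerate. Nondegeneracy is open in the $C^2$ norm. For every $f$, the objective $f+\frac t2\|\cdot\|^2$ is nondegenerate for all but at most $n$ values of $t$.*

*In particular, for an open and dense set of objectives, the optimal number of cuts is $\Theta(\epsilon^{-p/2})$. This remains true if the decomposition is allowed to depend on $\epsilon$.*

*Proof.* Since $n_+$ is lower semicontinuous, the value $p$ is attained at an interior point $z$ of $X$. Apply Lemma 2.2 with $\varphi=f$ and with $\Gamma$ a small disc through $z$ parallel to the positive eigenspace. This proves part 1.

For part 2, consider a face $F$ of the arrangement that meets $X$. By Theorem 4.4 and continuity, $g$ agrees on $F$ with a quadratic whose Hessian $B\succeq0$ has rank at most $\bar p$. Let $\ell$ be any cut at $x\in F$. The restriction of $g-\ell$ to the relatively open set $F$ has minimum zero at $x$, so its derivative along $F$ vanishes there. Hence
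$$
g(y)-\ell(y)=\tfrac12\|y-x\|_B^2\qquad(y\in F).
$$
By (2) and Lemma 2.1, an accepted sequence has $O(\epsilon^{-\bar p/2})$ points in $F$. There are finitely many faces.

For part 3, observe that $p=\#\{j:\Lambda_j>0\}$ and $\bar p=\#\{j:\Lambda_j\ge0\}$. Each $\Lambda_j$ is continuous in the $C^2$ norm, and $\Lambda_j(f+\frac t2\|\cdot\|^2)=\Lambda_j(f)+t$. ∎

## 6 Smooth components and pointwise rank

We now fix the first component. Let $P=\{x:s_i(x)\ge0,\ 1\le i\le N\}$ be a polytope with nonempty interior, where $s_i(x)=\langle a_i,x\rangle-b_i$ and $\|a_i\|=1$. Let $g$ be $C^2$ near $P$ and convex on $P$, and set
$$
r=\max_P\operatorname{rank}\nabla^2g,\qquad L=\max_P\|\nabla^2g\|,\qquad\beta(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle.
$$
The *contact set* $F(x)=\{z\in P:\beta(z,x)=0\}$ is compact and convex. If $z\in F(x)$, Taylor's formula and positive semidefiniteness show that $\nabla^2g$ annihilates $z-x$ along $[x,z]$. So $x$ and $z$ have the same tangent plane. Consequently,
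$$
F(z)=F(x)\quad(z\in F(x)),\qquad\beta(y,x)\le\tfrac L2\operatorname{dist}(y,F(x))^2\quad(y\in P).\tag{5}
$$

**Lemma 6.1.** *For an accepted sequence in $P$, the sets $\frac23x_i+\frac13\{y\in P:\beta(y,x_i)\le\epsilon\}$ are pairwise disjoint.*

*Proof.* Suppose that $w=\frac23x_i+\frac13y_i=\frac23x_j+\frac13y_j$ is a common point, with $i<j$. Put $a=\ell_j-\ell_i$. Then $a(x_i)\le0$ and $a(y_i)\le\epsilon$, so $a(w)\le\epsilon/3$. But $a(x_j)>\epsilon$ and $a(y_j)\ge-\epsilon$, so $a(w)>\epsilon/3$. ∎

**Lemma 6.2.** *Let $\varphi$ be $C^2$ near a compact convex set $\Omega$, with $\operatorname{rank}\nabla^2\varphi<\dim\Omega$ on $\Omega$. Then the minimum of $\varphi$ on $\Omega$ is attained on the relative boundary.*

*Proof.* Work in the affine hull of $\Omega$. If the conclusion fails, every small linear perturbation of $\varphi$ has an interior minimizer. The gradient image of the interior then contains a ball. The Jacobian of the gradient is everywhere singular, so this contradicts Sard's theorem. ∎

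Contact sets can be small near $\partial P$. To measure this, define
$$
\delta_k(z)=\min\big\{t\ge0:\dim\operatorname{span}\{a_i:s_i(z)\le t\}\ge k\big\}\qquad(z\in P,\ 1\le k\le n).
$$
These functions are $1$-Lipschitz, and $\delta_1\le\dots\le\delta_n$.

**Lemma 6.3.** *Let $r\ge1$. There is $c>0$, depending only on $P$, with the following property. For every $z\in P$, every $2\le k\le n-r+1$, and every subspace $E$ of dimension $r+k-1$, some unit vector $v\in E$ satisfies $z+c\delta_k(z)v\in F(z)$.*

*Proof.* By compactness, there is $t_0>0$ such that any of the $s_i$ that are simultaneously below $t_0$ at a point of $P$ have a common zero in $P$. Take $c=\min\{1,t_0/\max_P\delta_n\}$. By continuity and compactness of the unit sphere of $E$, it suffices to treat interior points $z$. Put
$$
\rho=c\delta_k(z),\qquad J=\{i:s_i(z)<\rho\},\qquad W=\{a_i:i\in J\}^\perp.
$$
The subspace $W$ has codimension at most $k-1$, so $\dim(E\cap W)\ge r$. The constraints outside $J$ hold on all of $z+\rho\mathbb B$.

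If $\dim(E\cap W)>r$, apply Lemma 6.2 to $\beta(\cdot,z)$ on $z+(E\cap W\cap\rho\mathbb B)\subset P$. The minimum value zero is attained at distance $\rho$ from $z$, as required.

Otherwise, counting dimensions gives $J\ne\emptyset$ and $E+W=\mathbb R^n$. A vector $e$ pointing from a common zero of the $s_i$, $i\in J$, to an interior point of $P$ satisfies $\langle a_i,e\rangle>0$ for $i\in J$. After adding an element of $W$ and scaling, we may assume that $e$ is a unit vector of $E$ orthogonal to $E\cap W$. With $\tau=\min_is_i(z)>0$, the set
$$
\Omega=\{z+u:\ u\in(E\cap W)+\mathbb Re,\ \|u\|\le\rho,\ \langle u,e\rangle\ge-\tau\}
$$
lies in $P$ and has dimension $r+1$.

For $\eta>0$, the function $\beta(z+u,z)-\eta\langle u,e\rangle$ is zero at $u=0$ and positive where $\langle u,e\rangle=-\tau$. By Lemma 6.2, it has a minimizer on $\Omega$ with $\|u\|=\rho$. At that point $\beta(z+u,z)\le\eta\rho$. Let $\eta\to0$ and pass to a convergent subsequence. ∎

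**Theorem 6.4 (Exact exponent of a smooth component).** *There is a constant $C_P$, depending only on $P$, such that*
$$
A_\epsilon(g;P)\le C_P\big(1+\sqrt{L/\epsilon}\big)^r\qquad(\epsilon>0).
$$
*Moreover, both $m_\epsilon(g;P)$ and $A_\epsilon(g;P)$ are $\Theta(\epsilon^{-r/2})$ as $\epsilon\to0$.*

*Proof.* If $r=0$, then $g$ is affine on $P$ and both counts equal one. Let $r\ge1$, put $m=n-r$, and define
$$
w=\prod_{k=2}^{m+1}\delta_k^{-1},
$$
where an empty product is one.

We first show that $w$ is integrable on $P$. At each $z$ one can successively choose independent normals $a_{i_1},\dots,a_{i_n}$ with $s_{i_k}(z)\le\delta_k(z)$. Since $\delta_1$ is the smallest of the $\delta_k$, at $z$ we have
$$
\delta_2\cdots\delta_n\ge(\delta_1\cdots\delta_n)^{1-1/n}\ge\prod_{k=1}^ns_{i_k}^{1-1/n}.
$$
The $\delta_k$ are bounded and $m+1\le n$. Hence $w\le C\sum_I\prod_{i\in I}s_i^{-1+1/n}$, where $I$ runs over the sets of $n$ independent normals. Each term is integrable in the affine coordinates $(s_i)_{i\in I}$.

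Now fix $x\in P$. Write $F=F(x)$, $D=\operatorname{diam}P$, $\sigma=\min\{\sqrt{2\epsilon/L},D/2\}$ and $\tau_k=\max_F\delta_k$. Set
$$
S=\Big(1-\frac\sigma D\Big)F+\frac\sigma DP,\qquad S_x=\tfrac23x+\tfrac13S.
$$
Both sets lie in $P$, within distance $\sigma$ of $F$. Thus $\beta(\cdot,x)\le\epsilon$ on $S$ by (5), and $\delta_k\le\tau_k+\sigma$ on $S_x$.

For $k=m+1,m,\dots,2$ in turn, apply Lemma 6.3 at a point of $F$ maximizing $\delta_k$. Take for $E$ the orthogonal complement of the vectors already chosen, which has dimension $r+k-1$. By (5), this gives orthonormal vectors $v_k$ such that $F$ contains a segment of length $c\tau_k$ parallel to $v_k$. Averaging these segments shows that $F$ contains a box with sides $c\tau_k/m$.

Complete the $v_k$ to an orthonormal basis. Since $P$ contains a ball, it contains a cube of fixed size aligned with this basis. Adding the two boxes gives
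$$
\operatorname{vol}S_x\ge c_1\sigma^r\prod_{k=2}^{m+1}(\tau_k+\sigma),\qquad\text{and hence}\qquad\int_{S_x}w\ge c_1\sigma^r,
$$
with $c_1>0$ depending only on $P$. Along an accepted sequence, the sets $S_{x_i}$ are disjoint by Lemma 6.1. Its length is therefore at most $c_1^{-1}\sigma^{-r}\int_Pw$, which is the upper bound.

Finally, rank $r$ is attained at an interior point $z$. Apply Lemma 2.2 with $\varphi=g$ and a disc through $z$ parallel to $\operatorname{range}\nabla^2g(z)$. ∎

The upper bound passes to every feasible set contained in $P$.

**Example 6.5 (Quadratics are not the best smooth components).** On the simplex $P=\{x\ge0:\sum_ix_i\le1\}$, let $f(x)=\sum_i(x_i-\frac12)_+^3$. At most one coordinate exceeds $\frac12$. So the smooth pair $(f,0)$ has $r=1$ and exponent $1/2$. However, a kernel vector $u$ of a constant majorant satisfies $3u_i^2=u^\top\nabla^2f(e_i)u\le0$ for every $i$. Hence $d^\star=n$, and every quadratic first component has exponent $n/2$.

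**Example 6.6 (Curved boundaries).** Theorem 6.4 fails on a ball. Let $n\ge6$ and $t_j=cj^{-2/(n-2)}$. For small $c$, the sum $\sum_jt_j^{(n-1)/2}$ is small. By comparison of spherical areas, we can choose unit vectors $u_j$ successively with $\|u_j-u_i\|>6\sqrt{t_i}$ for $i<j$. Let $\chi$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put
$$
g(x)=\sum_j(\langle u_j,x\rangle-1+t_j)_+^3\ \chi\big((\|x\|-1)/t_j\big).
$$
The terms are supported in the disjoint balls $u_j+3\sqrt{t_j}\,\mathbb B$ and have $C^2$ norms $O(t_j)$. So $g$ is $C^2$, and on $\mathbb B$ it is convex with Hessian rank at most one.

We have $g(u_j)=t_j^3$, and each segment $[u_i,u_j]$ contains a zero of $g$. No affine minorant can thus be $\epsilon$-accurate at two points $u_j$ with $t_j^3>\epsilon$. Hence $m_\epsilon(g;\mathbb B)=\Omega(\epsilon^{-(n-2)/6})$.

## 7 Adaptive global DC optimization

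We recall the method of [2, Algorithm 3], on a compact feasible set $Y\subset X$.

> **Algorithm 1.** Let $g_0$ be a cut at some $x_0\in Y$. For $k=1,2,\dots$, find a global minimizer $x_k$ of $g_{k-1}-h$ on $Y$. Stop if $g(x_k)-g_{k-1}(x_k)\le\epsilon$. Otherwise let $g_k$ be the maximum of $g_{k-1}$ and a cut at $x_k$.

The cuts form an accepted sequence. If the method stops at step $K$, then
$$
f(x_K)-\epsilon\le\min_Y(g_{K-1}-h)\le\min_Yf.
$$
So $x_K$ is $\epsilon$-optimal. The first inequality also gives $g-g_{K-1}\le\epsilon$ at every minimizer of $f$ on $Y$. Therefore
$$
m_\epsilon(g;\operatorname{argmin}_Yf)\le K\le A_\epsilon(g;X).\tag{6}
$$

**Corollary 7.1.** *With the first component of Theorem 4.4, Algorithm 1 returns an $\epsilon$-optimal point after $O(\epsilon^{-\bar p/2})$ subproblems. The constant is uniform over compact sets $Y\subset X$, linear perturbations of $f$, and choices of minimizers and subgradients. With a smooth first component on a polytope, it needs $O(\epsilon^{-r/2})$ subproblems.*

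*Proof.* Absorb the linear perturbation into $h$, and combine (6) with Theorems 5.1 and 6.4. ∎

**Theorem 7.2 (Pathwise lower bound).** *Let $1\le p<n$. There are a linear perturbation $\tilde f$ of $f$ and a compact set $Y\subset X$, equal to the closure of its interior, with the following property. For every decomposition in $\mathcal D(\tilde f;Y)$, every run of Algorithm 1 solves $\Omega(\epsilon^{-p/2})$ subproblems.*

*Proof.* Take $z\in\operatorname{int}X$ at which the positive eigenspace $V$ of $\nabla^2f(z)$ has dimension $p$, and take a unit vector $e\perp V$. Choose the perturbation so that $\nabla\tilde f(z)=e$. Let $Y$ be the closure of $\{x\in\operatorname{int}X:\tilde f(x)>\tilde f(z)\}$.

By the implicit function theorem, near $z$ the level set of $\tilde f$ meets $z+V+\mathbb Re$ in a $p$-dimensional submanifold $\Gamma$ with $T_z\Gamma=V$. Its points minimize $\tilde f$ on $Y$. Apply Lemma 2.2 on $Y$ with $\varphi=\tilde f$, and then (6). ∎

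Thus, for nondegenerate $f$ with $p<n$, no decomposition improves the exponent in the uniform bound of Corollary 7.1.

**Example 7.3 (Nonsmoothness is necessary).** Let $n\ge2$, $X=2\mathbb B$ and $f(x)=e^{-\|x\|^2/2}$. Then
$$
\nabla^2f(x)=f(x)(xx^\top-I),
$$
so $p=\bar p=1$. The decomposition of Theorem 4.4 needs $O(\epsilon^{-1/2})$ cuts and subproblems.

Now let $(g,h)$ be any smooth decomposition. For $\|x\|=2$, the quantity $x^\top\nabla^2g(tx)x$ is nonnegative for $0\le t\le1$. It is positive for $t>1/2$, because $\nabla^2g\succeq\nabla^2f$. Integration gives
$$
\beta(x,0)>0,\qquad\langle\nabla g(x)-\nabla g(0),x\rangle>0\qquad(\|x\|=2).
$$
By the first inequality and Lemma 6.2, $\nabla^2g$ has full rank at some point of $X$, and hence at an interior point. So $d^\star=n$, and Lemma 2.2 gives $m_\epsilon(g;X)=\Omega(\epsilon^{-n/2})$.

By the second inequality, the normalization of $\nabla g-\nabla g(0)$ is a map from $\partial X$ to the unit sphere that is homotopic to radial projection. It is therefore onto. By Sard's theorem, its differential is injective at some $z\in\partial X$. Then $\nabla^2g(z)$ annihilates no nonzero tangent vector, so it is positive definite on $T_z\partial X$.

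Since $\partial X=\operatorname{argmin}_Xf$, Lemma 2.2 and (6) apply. Every run of Algorithm 1 with a smooth decomposition solves $\Omega(\epsilon^{-(n-1)/2})$ subproblems.

**Remark 7.4.** In this example the constant must grow exponentially with $n$. For $\|x\|=2$, the left side of (3) with $\varphi=f$ and endpoints $x/2$, $x$ is $e^{-1/2}+e^{-2}-2e^{-9/8}>0.09$. Since $f$ is $1$-Lipschitz, it remains above $0.06$ when $x/2$ is replaced by $(x+b)/2$ with $\|b\|\le1/40$.

So for any decomposition and $\epsilon\le0.03$, a convex set $\{g-\ell\le\epsilon\}$ that meets $\partial X$ misses $\frac1{40}\mathbb B$. By separation, it meets $\partial X$ inside a cap $\{\langle u,\cdot\rangle\ge1/40\}$ with $\|u\|=1$. On the unit sphere, a cap $\{\langle u,\cdot\rangle\ge t\}$ has normalized measure at most $e^{-nt^2/2}$ [15, Lemma 2.2]. Hence $m_\epsilon(g;X)\ge e^{n/12800}$.

## 8 Sharpness for degenerate objectives

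On a box in $\mathbb R^3$, the objective $x_1^2-x_2^2$ has one positive, one negative and one zero Hessian eigenvalue. Its optimal exponent is $p/2=1/2$, attained by $g=x_1^2$. The next objective has the same inertia everywhere, but its optimal exponent is $\bar p/2=1$. So neither side of (1) can be improved for all objectives.

Write points of $\mathbb R^3$ as $(t,y)\in\mathbb R\times\mathbb C$, and put $\zeta=1+it$.

**Theorem 8.1.** *Let $f=\operatorname{Re}(y^2/\zeta)$ on $X=[-\frac19,\frac19]\times[-1,1]^2$. Every Hessian of $f$ has one positive, one negative and one zero eigenvalue, and*
$$
\min_{(g,h)\in\mathcal D(f;X)}m_\epsilon(g;X)=\Theta(\epsilon^{-1}).
$$

*Proof.* The second derivative of $f$ in direction $(\dot t,\dot y)$ is $2\operatorname{Re}\big((\zeta\dot y-iy\dot t)^2/\zeta^3\big)$. This gives the inertia, because $(\dot t,\dot y)\mapsto\zeta\dot y-iy\dot t$ maps onto $\mathbb C$. Theorem 5.1 then gives the upper bound. For the lower bound, it suffices to prove that
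$$
S=\{x\in X:g(x)-\ell(x)\le\epsilon\}
$$
has volume at most $C\epsilon$, for every decomposition and every affine minorant $\ell$ of $g$. The set $S$ is convex, and we may assume that it has interior points.

Define $\omega(a,b)=\zeta_ay_b-\zeta_by_a$, and write $\omega=\omega_1+i\omega_2$. This function is antisymmetric and affine in each argument. With $c=(a+b)/2$, direct calculation gives
$$
f(a)+f(b)-2f(c)=\operatorname{Re}\frac{\omega(a,b)^2}{2\zeta_a\zeta_b\zeta_c}.
$$
On $X$ we have $|(\zeta_a\zeta_b\zeta_c)^{-1}-1|\le1/3$, so the right side is at least $\frac13\omega_1^2-\frac23\omega_2^2$. With $\sigma=\sqrt{6\epsilon}$, inequality (3) yields
$$
\omega_1(a,b)^2\le2\omega_2(a,b)^2+\sigma^2\qquad(a,b\in S).\tag{7}
$$

By John's theorem, there are a point $o$ and a centered ellipsoid $E$ with $o+2E\subset S\subset o+6E$. Put $T=o+E$, and give $\mathbb R^3$ the norm with unit ball $E$. For $a\in T$, the maps $u\mapsto\omega_j(a,a+u)$ are linear. By (7), the first has norm at most $\sigma$ on the kernel of the second. Extend this restriction to $\mathbb R^3$ with the same norm. The extension differs from the first map by a multiple of the second. So there is $s(a)\in\mathbb R$ with
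$$
|\omega_1(a,b)-s(a)\omega_2(a,b)|\le2\sigma\qquad(a,b\in T).
$$
Antisymmetry then gives $|s(a)-s(b)|\,|\omega_2(a,b)|\le4\sigma$.

Choose $a_0,b_0\in T$ with $\omega_2(a_0,b_0)=M:=\max_{T\times T}|\omega_2|$. Put $s=s(a_0)$ and $T'=\frac34b_0+\frac14T\subset T$. For $b\in T'$ we have $\omega_2(a_0,b)\ge M/2$, so $|s(b)-s|M\le8\sigma$. Therefore
$$
|\omega_1-s\omega_2|\le10\sigma\qquad\text{on }T'\times T'.\tag{8}
$$

In the variables $(\zeta,y)\in\mathbb C^2=\mathbb R^4$, the function $\omega_1-s\omega_2=\operatorname{Re}((1+is)\omega)$ is a real bilinear form. Its matrix is $\sqrt{1+s^2}$ times an orthogonal matrix. For a tetrahedron $\Delta\subset T'$ with vertices $b_1,\dots,b_4$, it follows from (8) that
$$
(1+s^2)^2(6\operatorname{vol}\Delta)^2=\Big|\det\big[(\omega_1-s\omega_2)(b_i,b_j)\big]_{i,j}\Big|\le24(10\sigma)^4.
$$
Thus $\operatorname{vol}\Delta\le C'\epsilon$ with an absolute constant $C'$. The largest tetrahedron in the ellipsoid $T'$ occupies a fixed fraction of its volume, and $\operatorname{vol}S\le24^3\operatorname{vol}T'$. Hence $\operatorname{vol}S\le C\epsilon$. ∎
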